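# Restricted Boltzmann Machines with Unrestricted Weights: Exact Simulation and Representational Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-density of a restricted Boltzmann machine (RBM) is a one-hidden-layer network whose output weights all equal $+1$. The power of polynomial-size RBMs has so far been characterized only under a polynomial bound on the weights. We give a characterization for arbitrary real weights. The main step is an exact identity on $\{0,1\}^n$: every negative ReLU is, up to a constant, a sum of $O(n^3\log n)$ positive ones. It follows that, up to polynomial factors, RBMs represent the Gibbs distributions of one-hidden-layer threshold networks and nothing more. Their support sets are the sets accepted by depth-two exact threshold circuits, and they are closed under geometric mixtures with exponents of either sign.

We then determine the role of the weights. Some distribution is represented to any accuracy by $2n^2$ hidden units, yet every RBM of subexponential size and weights misses it by $\Omega(n)$ nats. Finally, the problem of Martens et al. (2013) of proving an exponential lower bound without a weight restriction is, in their margin formulation, equivalent to proving one for depth-two threshold circuits.

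## 1 Introduction

Restricted Boltzmann machines (Smolensky, 1986; Freund and Haussler, 1991) are the basic example of a product of experts (Hinton, 2002). Each hidden unit contributes one factor to the density. With exponentially many factors, an RBM approximates every distribution on $n$ bits (Le Roux and Bengio, 2008). Martens et al. (2013) asked which distributions it represents with polynomially many.

It is natural to compare the log-density of an RBM with an ordinary one-hidden-layer network, but there is an obstacle. An RBM can multiply by an expert and cannot divide by one. Its log-density is a sum of convex units, whereas a step or a bump is normally built by subtracting one unit from another.

Earlier work gets around this obstacle for monomials, symmetric functions and threshold gates with small integer weights. A general threshold gate needs exponentially large weights, and its linear form takes exponentially many values, so those constructions do not cover it. The known exponential lower bound for RBMs also assumes bounded weights. The unrestricted model has therefore remained open from both sides.

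We show that division by an expert can always be replaced by multiplication by polynomially many others. Our contributions are as follows:

- We prove that RBMs simulate every one-hidden-layer threshold or ReLU network with a size overhead of $O(n^3\log n)$, independent of the weights and of the accuracy. This characterizes the efficiently representable distributions (Theorem 5.2).
- We characterize the support sets of RBMs up to polynomial factors (Theorem 5.4). We also show that negative or fractional exponents, and hidden units with a bounded number of states, add no power (Corollaries 5.5 and 5.6).
- We prove that weight-free margin lower bounds for RBMs are equivalent to lower bounds for depth-two threshold circuits (Theorem 6.1), and that large weights give an exponential advantage (Theorem 6.2).

## 2 Related Works

**Efficient Representation by RBMs:** Younes (1996) represents each monomial of an energy with one hidden unit, and Montúfar and Rauh (2017) represent several at once. Martens et al. (2013) represent all symmetric energies and relate softplus units to ReLU and threshold units. They show that inner product modulo two needs exponentially many units unless the weights are exponentially large, and they ask for a lower bound without that qualification.

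The closest result to ours is due to Gu et al. (2019). They show that RBMs with polynomial size and polynomial weights represent the same Boolean functions as depth-two threshold circuits with polynomial size and polynomial weights. Reinhart and De les Coves (2026) study the effect of depth on efficient representation.

**Geometry of RBMs:** Sums of positive ReLUs form the tropical RBM of Cueto et al. (2010). They are also the one-hidden-layer case of input convex networks (Amos et al., 2017). Montúfar and Morton (2015) compare RBMs with mixtures of product distributions through their modes and supports. Montúfar (2018) surveys the area and its open problems, including the description of support sets.

**Threshold Circuits:** Goldmann et al. (1992) studied the power of large weights in circuits of small depth. Hansen and Podolskii (2010) developed the theory of exact threshold circuits and decomposed a threshold gate along the binary digits of its weights. Our main construction also proceeds digit by digit. Its new ingredient is a reflection that keeps every output coefficient positive. Our separation of weights is close in spirit to Sherstov (2021), who uses equidistributed integer weights to make different values of a linear form hard to distinguish.

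## 3 Preliminaries

**Notations:** Functions and distributions are defined on $\mathcal X=\{0,1\}^n$, and logarithms are natural unless a base is shown. We write $[u]_+=\max(u,0)$, $\mathrm{sp}(u)=\log(1+e^u)$ and $\sigma=\mathrm{sp}'$. The letters $\ell$ and $g$ denote real affine functions. A *threshold function* has the form $\mathbf 1[\ell\ge0]$, and an *exact threshold function* has the form $\mathbf 1[\ell=0]$. Since $\mathcal X$ is finite, $\mathbf 1[\ell>0]$ is also a threshold function.

The Gibbs distribution of $F:\mathcal X\to\mathbb R$ is $p_F\propto e^F$. Besides the Kullback–Leibler divergence $\mathrm{KL}$ and the total variation distance $\mathrm{TV}$, we use
$$d_\infty(p,q)=\max_x|\log p(x)-\log q(x)|.$$
If the values of $F-G$ lie in an interval of length $\varepsilon$, then $d_\infty(p_F,p_G)\le\varepsilon$. Replacing $q$ by $q'$ changes each of $\mathrm{KL}(p\|q)$, $\mathrm{TV}(p,q)$ and $d_\infty(p,q)$ by at most $d_\infty(q,q')$. Throughout,
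$$B_n=1+\Big\lfloor\tfrac{n+1}{2}\log_2(n+1)\Big\rfloor,\qquad N_n=1+2n^2B_n=O(n^3\log n).$$

**Definition 3.1 (RBM).** The model $\mathrm{RBM}_{n,m}$ consists of the distributions $p_F$ with
$$F=g_0+\sum_{j=1}^m\mathrm{sp}(\ell_j).$$
The linear coefficients of $\ell_1,\dots,\ell_m$ are the *interaction weights*. The closure of the model in the probability simplex is $\overline{\mathrm{RBM}}_{n,m}$.

**Definition 3.2 (One-Hidden-Layer Networks).** Threshold, gated and convex networks of size $s$ are, respectively, the functions in
$$\mathcal T_s=\Big\{a_0+\sum_{j=1}^sa_j\mathbf 1[\ell_j\ge0]\Big\},\quad \mathcal G_s=\Big\{g_0+\sum_{j=1}^sg_j\mathbf 1[\ell_j\ge0]\Big\},\quad \mathcal C_s=\Big\{g_0+\sum_{j=1}^s[\ell_j]_+\Big\},$$
where the $a_j$ are arbitrary real numbers.

The class $\mathcal G_s$ contains $\mathcal T_s$, $\mathcal C_s$ and every ReLU network with $s$ hidden units and arbitrary output weights. All these classes, and the RBM models, grow with their size parameter.

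## 4 Problem Formulation

We consider three ways in which an RBM can represent an object. None of them restricts the weights.

**Distributions:** Fix $D\in\{\mathrm{KL},\mathrm{TV},d_\infty\}$. A family of models *efficiently represents* a sequence $(p_n)$ if, for every $n$ and $\varepsilon\in(0,1)$, it has a member $q$ of size $\mathrm{poly}(n,1/\varepsilon)$ with $D(p_n,q)\le\varepsilon$. A network $G$ stands for the distribution $p_G$.

**Support Sets:** For nonempty $S\subseteq\mathcal X$, let $m(S)$ be the least $m$ such that $S$ is the support of a distribution in $\overline{\mathrm{RBM}}_{n,m}$. Let $\xi(S)$ be the least $s$ such that $S$ is the zero set of a function
$$a_0+\sum_{j=1}^sa_j\mathbf 1[\ell_j=0].\tag{1}$$
Thus $\xi(S)$ counts the bottom gates of a smallest depth-two exact threshold circuit for $S$.

**Boolean Functions:** Following Martens et al. (2013), an RBM $p_F$ represents a nonconstant $f:\mathcal X\to\{0,1\}$ with *margin* $\delta>0$ if
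$$\min_{f(x)=1}F(x)-\max_{f(x)=0}F(x)\ge\delta.$$
Let $m_\delta(f)$ be the least number of hidden units for which this is possible. Let $\tau(f)$ be the least $s$ such that $f=\mathbf 1[G\ge0]$ for some $G\in\mathcal T_s$. Thus $\tau(f)$ counts the bottom gates of a smallest depth-two threshold circuit for $f$.

## 5 Simulation of One-Hidden-Layer Networks by RBMs

The proofs for this section are in Appendix B.

### 5.1 Exact Cancellation of an Expert

The following theorem completes one ReLU expert to a small family whose product is uniform.

**Theorem 5.1.** *Let $B\ge0$ be an integer, and let $\ell(x)=w\cdot x-t$ with $w\in\mathbb Z^n$, $\|w\|_\infty<2^B$ and $t\notin\mathbb Z$. There are $r\le2n^2B$ affine functions $\ell_1,\dots,\ell_r$, none of which vanishes anywhere on $\mathcal X$, such that*
$$[\ell]_++\sum_{j=1}^r[\ell_j]_+\quad\text{is constant on }\mathcal X.$$

The construction starts from the identity
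$$\psi(u+x_i)+\psi(u+1-x_i)=\psi(u)+\psi(u+1),\qquad x_i\in\{0,1\}.$$
Adding a reflected copy of a convex function $\psi$ thus lowers the weight of $x_i$ by one and widens the range of breakpoints by one. After at most $n$ reflections all weights are even. Dividing them by two halves the range of breakpoints, so only $O(n)$ breakpoints are ever present.

### 5.2 Main Results for Distributions and Support Sets

**Theorem 5.2.**

*(a) We have $\mathcal G_s\subseteq\mathcal C_{sN_n}$, and $p_G\in\overline{\mathrm{RBM}}_{n,sN_n}$ for every $G\in\mathcal G_s$.*

*(b) For every $q\in\mathrm{RBM}_{n,m}$ and $\varepsilon>0$, there is $G\in\mathcal T_s$ with $0\le\log q-G\le\varepsilon$, where $s=(n+1)\big(1+2m\lceil2\sqrt{m/\varepsilon}\,\rceil\big)$.*

*Consequently, for each $D\in\{\mathrm{KL},\mathrm{TV},d_\infty\}$, RBMs and one-hidden-layer threshold, gated, ReLU and convex networks efficiently represent the same sequences of distributions.*

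Part (a) is the new direction. Part (b) follows the approach of Martens et al. (2013).

**Remark 5.3 (Size Overhead).** For even $n$, the factor $N_n$ in part (a) cannot be replaced by anything smaller than $n-\log_2(n+1)$.

**Theorem 5.4.** *For every nonempty $S\subseteq\mathcal X$,*
$$m(S)\le N_n\,\xi(S)\big(\xi(S)+1\big)\qquad\text{and}\qquad\xi(S)\le N_n(n+1)\big(m(S)+1\big).$$
*The first bound is achieved with the uniform distribution on $S$.*

### 5.3 Geometric Mixtures and Other Experts

**Corollary 5.5.** *Let $F=G+\sum_{j=1}^ma_j\,\mathrm{sp}(\ell_j)$ with $G\in\mathcal G_s$ and $a\in\mathbb R^m$. For every $\varepsilon>0$, there is an RBM $q$ with $d_\infty(p_F,q)\le\varepsilon$ and at most*
$$N_n\Big(s+2m\big\lceil\sqrt{8\|a\|_1/\varepsilon}\,\big\rceil\Big)$$
*hidden units.*

The corollary applies to every tilted geometric mixture $\pi\propto e^G\prod_iq_i^{\alpha_i}$ of RBMs $q_i$ with real exponents $\alpha_i$. This includes tempered RBMs and ratios of RBMs. When $\alpha$ is a probability vector, $\pi$ maximizes $\mathbb E_\pi G-\sum_i\alpha_i\mathrm{KL}(\pi\|q_i)$ (Aminian et al., 2025, Theorem 5.1). Hence that optimum is again close to an RBM of polynomial size.

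It also applies to logistic autoregressive models with arbitrary weights, whose log-densities have the form $\sum_i\big(x_i\ell_i-\mathrm{sp}(\ell_i)\big)$.

**Corollary 5.6.** *Fix $k\ge2$, and let $F=\sum_{j=1}^m\log\sum_{i=1}^ke^{\ell_{ji}}$ describe a machine whose $m$ hidden units have $k$ states each. For every $\varepsilon>0$, there is a binary RBM $q$ with $\mathrm{poly}(n,m,1/\varepsilon)$ hidden units and $d_\infty(p_F,q)\le\varepsilon$.*

## 6 The Role of Large Weights

The proofs for this section are in Appendix C.

### 6.1 Equivalence with Depth-Two Threshold Circuits

**Theorem 6.1.** *Let $f$ be nonconstant, $\delta>0$ and $m=m_\delta(f)$. Then*
$$\frac{m}{N_n}\le\tau(f)\le(n+1)\Big(1+2m\big\lceil\sqrt{8m/\delta}\,\big\rceil\Big).$$
*In particular, for $\delta\ge1/\mathrm{poly}(n)$, a sequence of functions needs superpolynomially (or exponentially) many hidden units if and only if it needs depth-two threshold circuits of superpolynomial (or exponential) size.*

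### 6.2 Main Results on the Size of the Weights

One might hope to remove a weight restriction by showing that large weights can always be traded for a moderate number of extra units. This is false, even when a linear error is allowed.

**Theorem 6.2.** *For every sufficiently large even $n$, there is $p\in\overline{\mathrm{RBM}}_{n,2n^2}$ with the following property. If $q\in\mathrm{RBM}_{n,m}$ has interaction weights in $[-W,W]$ and $mW\le e^{n/250}$, then*
$$\mathrm{KL}(p\|q)\ge n/250.$$

The order of this error is the largest possible, since the uniform distribution always achieves $n\log2$. On the other hand, weights whose logarithms are polynomial always suffice for approximation in total variation.

**Proposition 6.3.** *Let $q\in\mathrm{RBM}_{n,m}$, $\varepsilon\in(0,1)$ and $d=(m+1)(n+1)$. There is $q'\in\mathrm{RBM}_{n,m}$ with $\mathrm{TV}(q,q')\le\varepsilon$ whose parameters have absolute value at most $d!\,\big(n+m+1+\log(1/\varepsilon)\big)$.*

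## 7 Discussion

**Comparison with Earlier Simulations:** Table 1 lists classes that polynomial-size RBMs are known to represent.

| Work | Class represented | Threshold gates with arbitrary weights | Matching converse |
|---|---|:-:|:-:|
| Younes (1996); Montúfar and Rauh (2017) | Polynomial energies of bounded degree | ✗ | ✗ |
| Martens et al. (2013) | Symmetric energies | ✗ | ✗ |
| Gu et al. (2019) | Depth-two threshold circuits with polynomial weights | ✗ | For polynomial weights |
| **This work** | All one-hidden-layer threshold and ReLU energies | ✓ | For all weights |

*Table 1: Simulations by RBMs of polynomial size.*

The extension is strict. Depth-two threshold circuits with polynomial size and weights have polynomial sign rank. Chattopadhyay and Mande (2018) give a function with polynomial $\tau(f)$ and sign rank $2^{\Omega(n^{1/4})}$. By Theorem 6.1, a polynomial-size RBM represents it with any margin. Large sign rank alone therefore cannot give a weight-free lower bound for RBMs.

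**Explicit Lower Bounds:** The best bounds on $\tau$ that we know are about $n^{3/2}$ for a function in $\mathsf P$ (Kane and Williams, 2016) and $n^{2.5-\varepsilon}$ for a function in $\mathsf E^{\mathsf{NP}}$ (Chen et al., 2026). By Theorem 6.1, an explicit superpolynomial margin bound for RBMs would go far beyond both.

Working with distributions meets a similar obstacle. Let $F$ be an integer-valued energy computable in polynomial time. If each of its binary digits equals a polynomial-size threshold network, then so does $F$, and Theorem 5.2 applies. A superpolynomial RBM lower bound for $p_F$, at any accuracy, would thus give a function in $\mathsf P$ with no such network. We know of such bounds only for larger, nondeterministic classes (Williams, 2018).

**Geometric and Arithmetic Mixtures:** Corollary 5.5 has no analogue for arithmetic mixtures unless constant-depth threshold circuits collapse to depth two. The proof is in Appendix D.

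**Proposition 7.1.** *Suppose that, for all $\varepsilon>0$, every convex combination of two members of $\mathrm{RBM}_{n,m}$ is within $d_\infty$-distance $\varepsilon$ of an RBM with $\mathrm{poly}(n,m,1/\varepsilon)$ hidden units. Then $\tau(f)$ is polynomial for every $f$ computed by majority circuits of constant depth and polynomial size.*

## 8 Conclusion and Future Works

On the Boolean cube, requiring positive output weights costs a one-hidden-layer network only a polynomial factor. This identifies the distributions, support sets and Boolean functions that polynomial-size RBMs represent. Bounding the size of the weights, in contrast, can cost an exponential factor.

Our characterizations hold up to polynomial factors. We do not prove an explicit weight-free lower bound; Theorem 6.1 identifies that problem with one that is open in circuit complexity. Further directions include (a) closing the gap between $n$ and $n^3\log n$ in the simulation overhead, (b) proving Theorem 6.2 for constant error in total variation, and (c) extending Corollary 5.6 to a growing number of hidden states.

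## Appendix A Technical Tools

The lemmas in this appendix are known or standard. We prove them to fix the constants.

**Lemma A.1 (Muroga, 1971).** *Every threshold function equals $\mathbf 1[w\cdot x\ge t]$ for some $w\in\mathbb Z^n$ and $t\in\mathbb Z$ with $\|w\|_\infty<2^{B_n}$.*

*Proof.* Require $w\cdot x-t\ge0$ at accepted points and $w\cdot x-t\le-1$ at rejected points. This system is feasible and has rank $n+1$, so its solution set has a vertex. Multiply the vertex by the absolute determinant of a defining subsystem. The result is still feasible. By Cramer's rule, its coordinates are, up to sign, determinants of order $n+1$ with entries in $\{0,\pm1\}$. Hadamard's inequality bounds them by $(n+1)^{(n+1)/2}<2^{B_n}$. ∎

**Lemma A.2 (Hansen and Podolskii, 2010).** *A product of exact threshold functions is an exact threshold function. Every threshold function is a sum of at most $N_n$ exact threshold functions.*

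*Proof.* For all but finitely many $\lambda$, we have $\mathbf 1[\ell=0]\mathbf 1[\ell'=0]=\mathbf 1[\ell+\lambda\ell'=0]$ on $\mathcal X$. This proves the first claim.

For the second, take $w$ and $t$ from Lemma A.1. Replacing some $x_i$ by $1-x_i$, assume $w\ge0$. If $t\le0$, the function is the constant $\mathbf 1[0=0]$, so assume $t>0$. Put $u_b=\lfloor w/2^b\rfloor\cdot x$, with the floor taken coordinatewise. Then $u_{B_n}=0$ and $0\le u_b-2u_{b+1}\le n$, so $2^bu_b$ is nonincreasing in $b$. The event $w\cdot x\ge t$ is therefore the disjoint union, over $0\le b<B_n$, of the events
$$2u_{b+1}<t/2^b\le u_b.$$
Each event allows at most $n^2$ values of the pair $(u_b,u_{b+1})$. By the first claim, each value defines an exact threshold function. ∎

**Lemma A.3.** *$\mathcal G_s\subseteq\mathcal T_{(s+1)(n+1)}$.*

*Proof.* Expand each $g_j$. We have $x_i=\mathbf 1[x_i-1\ge0]$, and $x_i\mathbf 1[\ell\ge0]=\mathbf 1[\ell-M(1-x_i)\ge0]$ for large $M$. ∎

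**Lemma A.4.** *For every integer $L\ge1$, there is a sum $\varphi$ of at most $2L$ functions $[\lambda u-t]_+$ such that $0\le\mathrm{sp}-\varphi\le4/L^2$ on $\mathbb R$.*

*Proof.* Let $h$ be the binary entropy. For $v\in[0,1]$,
$$\mathrm{sp}(u)-vu-h(v)=\mathrm{KL}\big(\mathrm{Ber}(v)\,\|\,\mathrm{Ber}(\sigma(u))\big)\in\Big[0,\ \frac{(v-\sigma(u))^2}{\sigma(u)(1-\sigma(u))}\Big].$$
Let $\varphi(u)$ be the maximum of $vu+h(v)$ over the $2L+1$ values $v=j^2/(2L^2)$ and $v=1-j^2/(2L^2)$, where $0\le j\le L$. This function is convex and piecewise linear, has at most $2L$ breakpoints, and vanishes near $-\infty$. It therefore has the stated form.

By symmetry, it suffices to bound the error when $\sigma(u)=y^2/(2L^2)\le1/2$ with $y>0$. Taking $j=\lfloor y\rfloor$ gives $0\le\sigma(u)-v\le y/L^2$. Since $\sigma(u)(1-\sigma(u))\ge y^2/(4L^2)$, the error is at most $4/L^2$. ∎

## Appendix B Proofs and Details of Section 5

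### B.1 Proof of Theorem 5.1

Call $\psi:\mathbb Z\to\mathbb R$ a *ramp of span $d$* if it is a finite sum
$$\psi(u)=\sum_i\lambda_i[u-t_i]_+,\qquad\lambda_i>0,\quad t_i\notin\mathbb Z,$$
where all the $\lfloor t_i\rfloor$ lie in one set of $d$ consecutive integers. Such a function has three properties.

1. *It can be written in this form with at most $d$ terms.* Terms with the same $\lfloor t_i\rfloor$ are active at the same integers. Their sum is $(\sum\lambda_i)[u-\bar t\,]_+$, where $\bar t$ is the weighted mean of their breakpoints and lies in the same open unit interval.
2. *The function $\psi(u)+\psi(u+1)$ is a ramp of span $d+1$.* Its breakpoints are the $t_i$ and the $t_i-1$.
3. *The function $\psi(2u)$ is a ramp of span $\lfloor d/2\rfloor+1$.* Indeed, $[2u-t]_+=2[u-t/2]_+$, the number $t/2$ is not an integer, and $\lfloor t/2\rfloor=\lfloor\lfloor t\rfloor/2\rfloor$.

Replacing $x_i$ by $1-x_i$ changes the sign of $w_i$ and shifts $t$ by an integer. We may therefore assume $w\ge0$. The theorem is the case $\psi(u)=[u-t]_+$ of the following claim.

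**Claim.** *Let $\psi$ be a ramp of span $n+1$ and $w\in\{0,\dots,2^B-1\}^n$. There are at most $2n^2B$ affine functions $\ell_j$ without zeros on $\mathcal X$ such that $\psi(w\cdot x)+\sum_j[\ell_j(x)]_+$ is constant on $\mathcal X$.*

We use induction on $B$. If $B=0$, then $w=0$ and there is nothing to add.

Let $B\ge1$, and let $i_1,\dots,i_k$ be the coordinates at which $w$ is odd. Set $v_0=w$ and $\psi_0=\psi$. For $1\le j\le k$, define
$$v_j=v_{j-1}-e_{i_j},\qquad\psi_j(u)=\psi_{j-1}(u)+\psi_{j-1}(u+1),$$
where $e_i$ is the $i$-th unit vector. We have $v_{j-1}\cdot x=v_j\cdot x+x_{i_j}$ and $\{x_{i_j},1-x_{i_j}\}=\{0,1\}$. Hence
$$\psi_{j-1}(v_{j-1}\cdot x)+\psi_{j-1}(v_j\cdot x+1-x_{i_j})=\psi_j(v_j\cdot x).$$
Summing over $j$ gives
$$\psi(w\cdot x)+\sum_{j=1}^k\psi_{j-1}(v_j\cdot x+1-x_{i_j})=\psi_k(v_k\cdot x).\tag{2}$$

By property 2, $\psi_{j-1}$ has span $n+j\le2n$. By property 1, the sum in (2) consists of at most $2n^2$ ReLUs with positive coefficients, which we absorb into their arguments. Each argument is then a positive multiple of the difference between an integer and a non-integer, so it never vanishes.

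Finally, $v_k=2w'$ with $w'=\lfloor w/2\rfloor\in\{0,\dots,2^{B-1}-1\}^n$. The right side of (2) is $\psi'(w'\cdot x)$, where $\psi'(u)=\psi_k(2u)$. Since $\psi_k$ has span $2n+1$, property 3 shows that $\psi'$ has span $n+1$. By induction, at most $2n^2(B-1)$ further ReLUs make the right side constant. ∎

### B.2 Proof of Theorem 5.2 and Remark 5.3

*Part (a).* Consider one gated unit. By Lemma A.1, it equals $g\,\mathbf 1[\ell>0]$, where $\ell(x)=w\cdot x-t+\frac12$, with $w$ and $t$ integral and $\|w\|_\infty<2^{B_n}$. Theorem 5.1 gives $r\le N_n-1$ affine functions without zeros and a constant $C$ such that $[\ell]_++\sum_j[\ell_j]_+=C$.

For $M>2\max_{\mathcal X}|g|$, the functions $M\ell+g$ and $\ell$ have the same sign on $\mathcal X$. Thus $[M\ell+g]_+=M[\ell]_++g\mathbf 1[\ell>0]$, and
$$g\,\mathbf 1[\ell>0]=[M\ell+g]_++\sum_{j=1}^r[M\ell_j]_+-MC.\tag{3}$$
Summing (3) over the units of $G$ proves $\mathcal G_s\subseteq\mathcal C_{sN_n}$.

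As $M\to\infty$, every ReLU argument in (3) tends to $+\infty$ or $-\infty$ at each point of $\mathcal X$. Also,
$$\mathrm{sp}(u)-[u]_+=\log(1+e^{-|u|}).\tag{4}$$
Replacing each ReLU by a softplus therefore gives functions $F_M\to G$ with $p_{F_M}\in\mathrm{RBM}_{n,sN_n}$. In particular, $d_\infty(p_{F_M},p_G)\to0$.

*Part (b).* Apply Lemma A.4 with $L=\lceil2\sqrt{m/\varepsilon}\,\rceil$ to each softplus in $\log q$. This gives $G\in\mathcal C_{2mL}$ with $0\le\log q-G\le\varepsilon$. Now apply Lemma A.3.

The final assertion follows from these simulations, Lemma A.3 and the properties of $d_\infty$ in Section 3. ∎

*Proof of Remark 5.3.* We use the comparison with mixtures from Montúfar and Morton (2015). For every $M>0$, the function $G_M=-M|\sum_ix_i-n/2|$ belongs to $\mathcal G_1$. Suppose that $G_1\in\mathcal C_m$, or that every $p_{G_M}$ lies in $\overline{\mathrm{RBM}}_{n,m}$. In either case, letting $M\to\infty$ gives a member of $\overline{\mathrm{RBM}}_{n,m}$ whose support is the middle layer of the cube. In the first case we use (4), which bounds the effect of passing to softplus units by $m\log2$, and take a convergent subsequence.

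Every member of $\overline{\mathrm{RBM}}_{n,m}$ is a mixture of $2^m$ product distributions, because such mixtures form a compact set containing $\mathrm{RBM}_{n,m}$. The support of a product distribution is a subcube, and the only subcubes inside the middle layer are points. Hence $2^m\ge\binom n{n/2}\ge2^n/(n+1)$. ∎

### B.3 Proof of Theorem 5.4

*First inequality.* Let $S$ be the zero set of a function $G$ of the form (1), with $s=\xi(S)$. By Lemma A.2, $G^2$ is a constant plus a linear combination of $s(s+1)/2$ exact threshold functions. Since
$$\mathbf 1[\ell=0]=\mathbf 1[\ell\ge0]+\mathbf 1[-\ell\ge0]-1,\tag{5}$$
we have $-MG^2\in\mathcal T_{s(s+1)}$ for every $M$. By Theorem 5.2(a), $p_{-MG^2}$ lies in the closed set $\overline{\mathrm{RBM}}_{n,s(s+1)N_n}$. As $M\to\infty$, it tends to the uniform distribution on $S$.

*Second inequality.* Let $m=m(S)$, and let $q_k\in\mathrm{RBM}_{n,m}$ converge to a distribution with support $S$. Write $\log q_k=g_{k0}+\sum_j\mathrm{sp}(\ell_{kj})$ and put $G_k=g_{k0}+\sum_j[\ell_{kj}]_+$. By (4), $0\le\log q_k-G_k\le m\log2$. Hence $G_k$ stays bounded on $S$ and tends to $-\infty$ outside $S$.

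Pass to a subsequence along which each set $H_j=\{x:\ell_{kj}(x)\ge0\}$ is independent of $k$. Then all $G_k$ lie in the linear space
$$V=\Big\{g_0+\sum_{j=1}^mg_j\mathbf 1_{H_j}\Big\}\subseteq\mathcal G_m.$$
The restriction map $V\to V|_S$ has a linear right inverse. There is therefore a bounded sequence $G_k'\in V$ with $G_k'=G_k$ on $S$. For large $k$, the function $G_k-G_k'\in V$ vanishes on $S$ and is negative elsewhere. By Lemmas A.3 and A.2, it has the form (1) with at most $(m+1)(n+1)N_n$ terms. ∎

### B.4 Proofs of Corollaries 5.5 and 5.6

*Corollary 5.5.* If $a=0$, apply Theorem 5.2(a) directly. Otherwise, use Lemma A.4 with $L=\lceil\sqrt{8\|a\|_1/\varepsilon}\,\rceil$ and set
$$G'=G+\sum_ja_j\varphi(\ell_j)\in\mathcal G_{s+2mL}.$$
The values of $F-G'$ lie in an interval of length $4\|a\|_1/L^2\le\varepsilon/2$. By Theorem 5.2(a), an RBM with $N_n(s+2mL)$ hidden units is within $\varepsilon/2$ of $p_{G'}$ in $d_\infty$. ∎

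*Corollary 5.6.* Put $L=\lceil2mk/\varepsilon\rceil$ and consider one term $\log\sum_ie^{\ell_i}$. Partition $\mathcal X$ according to the first index $i^*$ maximizing $\ell_i(x)$ and the integers
$$d_i=\big\lfloor Le^{\ell_i(x)-\ell_{i^*}(x)}\big\rfloor\in\{0,\dots,L\}.$$
Since $d_{i^*}=L$, there are at most $k(L+1)^{k-1}$ cells, and on each cell
$$0\le\log\sum_ie^{\ell_i}-\Big(\ell_{i^*}+\log\sum_i\frac{d_i}L\Big)\le\frac kL.$$
The expression in parentheses is affine on the cell.

A cell confines each of the $k-1$ differences $\ell_i-\ell_{i^*}$ to an interval. Its indicator is thus a product of at most $2k-2$ threshold functions. By Lemma A.2, it is a sum of at most $N_n^{2k-2}$ exact threshold functions. Using (5) and summing over cells and terms, we obtain $G\in\mathcal G_s$ with
$$0\le F-G\le\varepsilon/2,\qquad s=2mk(L+1)^{k-1}N_n^{2k-2}.$$
Apply Theorem 5.2(a). ∎

## Appendix C Proofs and Details of Section 6

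### C.1 Proof of Theorem 6.1

Let $f=\mathbf 1[G\ge0]$ with $G\in\mathcal T_{\tau(f)}$. A positive multiple of $G$ separates $f^{-1}(1)$ from $f^{-1}(0)$ by $2\delta$. By Theorem 5.2(a), an RBM with $N_n\tau(f)$ hidden units then achieves margin $\delta$.

Conversely, apply Theorem 5.2(b) with $\varepsilon=\delta/2$ to an RBM with margin $\delta$. The resulting threshold network separates the two sets by at least $\delta/2$. After adjusting its constant term, its sign computes $f$. ∎

### C.2 Proof of Theorem 6.2

Let $n=2k$, and write a point of $\mathcal X$ as $(x,y)\in\{0,1\}^k\times\{0,1\}^k$. Put
$$P=\big\lfloor(8/7)^{k/8}\big\rfloor,\qquad J=\lfloor\sqrt P\rfloor,\qquad\kappa=13n/J.$$
Since $\frac1{32}\log\frac87>\frac1{240}$, we have $J\ge e^{n/240}$ and $\kappa\le1/2$ for large $n$. For $a\in\{1,\dots,P\}^k$ and $t\in\mathbb Z$, define
$$S_t=\{(x,y):a\cdot(x\oplus y)=t\},$$
where $\oplus$ is coordinatewise addition modulo two. When $S_t$ is nonempty, let $p_t$ be uniform on it.

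**Step 1: Every $p_t$ lies in $\overline{\mathrm{RBM}}_{n,2n^2}$.** The function $G=-(a\cdot(x\oplus y)-t)^2$ is a sum of $\binom k2$ functions of four bits each. Up to a constant, each of these is a nonnegative combination of the indicators of the 16 patterns. The indicator of a pattern is $[1-2d]_+$, where $d$ is the Hamming distance to the pattern. The function $1-2d$ is affine and never zero.

Thus $G$ is a constant plus at most $16\binom k2\le2n^2$ terms $[\ell_j]_+$ whose arguments have no zeros. By (4), the RBM with log-density $\sum_j\mathrm{sp}(M\ell_j)+\text{const}$ tends to $p_t$ as $M\to\infty$.

**Step 2: Choice of $a$ and $t$.** Write $\chi_u(z)=(-1)^{u\cdot z}$ and $\mathrm e(\theta)=e^{2\pi\mathrm i\theta}$, and let $\|\theta\|$ be the distance from $\theta$ to $\mathbb Z$. For $u\in\{0,1\}^k$, define
$$c_t(u)=2^{-k}\sum_{z:\,a\cdot z=t}\chi_u(z)=\int_0^1\mathrm e(-\theta t)\prod_{i=1}^k\frac{1+(-1)^{u_i}\mathrm e(\theta a_i)}2\,d\theta.$$
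The $i$-th factor has modulus $|\cos\pi\theta a_i|$ or $|\sin\pi\theta a_i|$. Since $\cos^4\beta+\sin^4\beta=\frac34+\frac14\cos4\beta$, the modulus of the product is at most
$$\Phi_a(\theta)=\prod_{i=1}^k\Big(\tfrac34+\tfrac14\cos4\pi\theta a_i\Big)^{1/4}\qquad\text{for every }u.$$

Draw the $a_i$ independently and uniformly. If $\|2\theta\|\ge1/P$, summing a geometric series gives
$$|\mathbb E\,\mathrm e(2\theta a_i)|\le\frac1{2P\|2\theta\|}\le\frac12.$$
By Jensen's inequality, $\mathbb E\,\Phi_a(\theta)\le(7/8)^{k/4}\le P^{-2}$ for these $\theta$. We can therefore fix $a$ such that the integral of $\Phi_a$ over $\{\theta\in[0,1]:\|2\theta\|\ge1/P\}$ is at most $P^{-2}$.

The remaining values of $\theta$ have measure $2/P$ and satisfy $|1-\mathrm e(-2j\theta)|\le2\pi j/P$ for integers $j\ge0$. Hence, for all $t$, all $u$ and $0\le j<J$,
$$|c_t(u)-c_{t+2j}(u)|\le\frac{4\pi j+2}{P^2}\le\frac{13J}{P^2}.$$
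The form $a\cdot z$ takes at most $kP+1\le nP$ values, so we can fix $t$ with $c_t(0)\ge1/(nP)$. Since $J^2\le P$,
$$|c_t(u)-c_{t+2j}(u)|\le\kappa\,c_t(0).\tag{6}$$

Set $p=p_t$. Taking $u=0$ in (6) gives $|S_{t+2j}|\ge|S_t|/2$. Using also $|c_{t+2j}(u)|\le c_{t+2j}(0)$, we obtain
$$\Big|\frac{c_t(u)}{c_t(0)}-\frac{c_{t+2j}(u)}{c_{t+2j}(0)}\Big|\le2\kappa.\tag{7}$$

**Step 3: Small weights cannot distinguish these distributions.** Fix $0\le j<J$ and put $\Delta(h)=|\mathbb E_{p_t}h-\mathbb E_{p_{t+2j}}h|$. Under both distributions, $x$ and $y$ are each uniform. Hence $\Delta$ vanishes on affine functions.

Under $p_t$, the vector $x$ is independent of $x\oplus y$. For complex functions $f_1,f_2$ bounded by one in modulus, Fourier expansion gives
$$\mathbb E_{p_t}[f_1(x)f_2(y)]=\sum_u\hat f_1(u)\hat f_2(u)\frac{c_t(u)}{c_t(0)},$$
and likewise for $p_{t+2j}$. By (7), the Cauchy–Schwarz inequality and Parseval's identity, $\Delta(f_1(x)f_2(y))\le2\kappa$. For affine $\ell$, the function $e^{\mathrm i\ell}$ is such a product. Therefore $\Delta(\cos\ell)\le2\kappa$.

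Let $v=w\cdot(x,y)$ with $\|w\|_\infty\le W$, and put $R=nW$. If $|c|\ge R$, then $[v-c]_+$ is affine on $\mathcal X$. Otherwise $|v-c|\le2R$, and the Fourier series of the absolute value gives
$$[v-c]_+=\frac{v-c+R}2-\frac{4R}{\pi^2}\sum_{r\ge1\text{ odd}}\frac1{r^2}\cos\frac{r\pi(v-c)}{2R}.$$
Since $\sum_{r\text{ odd}}r^{-2}=\pi^2/8$, we have $\Delta([v-c]_+)\le R\kappa$ in both cases.

Now $\mathrm{sp}(u)=\int_{\mathbb R}[u-c]_+\,\sigma'(c)\,dc$, and $\sigma'$ is a probability density. The same bound therefore holds for $\mathrm{sp}(v+b)$ with any bias $b$. For the RBM $q$ in the theorem, this gives
$$\Delta(\log q)\le mnW\kappa.\tag{8}$$

**Step 4: Comparison with all $J$ distributions at once.** We have $\mathrm{KL}(p_t\|q)=-\log|S_t|-\mathbb E_{p_t}\log q$. By (8) and $|S_{t+2j}|\ge|S_t|/2$,
$$\mathrm{KL}(p_{t+2j}\|q)\le\mathrm{KL}(p\|q)+\log2+mnW\kappa.$$
Let $\bar p=\frac1J\sum_{j<J}p_{t+2j}$, and let $H$ denote entropy. The standard decomposition of an average of forward divergences (see Aminian et al., 2025, Lemma E.1) reads
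$$\frac1J\sum_{j<J}\mathrm{KL}(p_{t+2j}\|q)=H(\bar p)-\frac1J\sum_{j<J}H(p_{t+2j})+\mathrm{KL}(\bar p\|q).$$
The supports are disjoint, so the entropy terms combine to $\log J$. Hence
$$\mathrm{KL}(p\|q)\ge\log J-\log2-\frac{13n^2mW}J.$$
If $mW\le e^{n/250}$, the right side is at least $n/240-\log2-o(1)$. This exceeds $n/250$ for large $n$. ∎

### C.3 Proof of Proposition 6.3

Write $F=\log q=g_0+\sum_j\mathrm{sp}(\ell_j)$ and $G=g_0+\sum_j[\ell_j]_+$, so that $G\le F\le0$. Put $L=n+m+1+\log(1/\varepsilon)$. For new affine functions $g_0'$ and $\ell_j'$, define
$$G'(x)=g_0'(x)+\sum_{j:\,\ell_j(x)>0}\ell_j'(x).$$
Impose the following constraints for all $x$ and $j$:

- If $|\ell_j(x)|\le L$, then $\ell_j'(x)=\ell_j(x)$. Otherwise $\mathrm{sign}(\ell_j(x))\,\ell_j'(x)\ge L$.
- If $G(x)\ge-L$, then $G'(x)=G(x)$. Otherwise $G'(x)\le-L$.

This linear system in $d$ unknowns has rank $d$, coefficients in $\{0,\pm1\}$ and right sides in $[-L,L]$. The original parameters satisfy it. Its solution set therefore has a vertex, whose coordinates are bounded by $d!\,L$ by Cramer's rule.

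At this vertex, put $F'=g_0'+\sum_j\mathrm{sp}(\ell_j')$. The constraints preserve signs, so $G'=g_0'+\sum_j[\ell_j']_+$. By (4), $|F'-F|\le me^{-L}$ wherever $G\ge-L$. Elsewhere, both $e^F$ and $e^{F'}$ are at most $2^me^{-L}$. Therefore
$$\sum_x|e^{F'(x)}-q(x)|\le2me^{-L}+2^{n+m}e^{-L}\le\varepsilon.$$
Normalizing $e^{F'}$ at most doubles this sum, so $\mathrm{TV}(q,p_{F'})\le\varepsilon$. ∎

## Appendix D Proof of Proposition 7.1

Let $G\in\mathcal T_s$. The distribution $p_{\mathrm{sp}(G)}\propto1+e^G$ is a convex combination of the uniform distribution and $p_G$. Approximate $p_G$ by Theorem 5.2(a), apply the hypothesis to the resulting mixture, and then apply Theorem 5.2(b). After adding a constant, this gives a threshold network of size $\mathrm{poly}(n,s,1/\varepsilon)$ that is uniformly within $3\varepsilon$ of $\mathrm{sp}(G)$. The size does not depend on the coefficients of $G$.

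If $G$ has no zeros, then
$$\mathrm{sp}(MG+1)-\mathrm{sp}(MG)\longrightarrow\mathbf 1[G>0]\qquad\text{as }M\to\infty.$$
Hence $\mathbf 1[G>0]$ is uniformly within $7\varepsilon$ of a threshold network of size $\mathrm{poly}(n,s,1/\varepsilon)$.

Now consider a gate $\mathbf 1[\sum_{i=1}^k\pm f_i-t+\frac12>0]$ of a majority circuit, where $t\in\mathbb Z$. Replacing each input $f_i$ by a threshold network within $1/(4k)$ of it preserves the strict sign of the argument. By induction on the depth, every gate of a constant-depth, polynomial-size circuit is uniformly within $\varepsilon$ of a threshold network of size $\mathrm{poly}(n,1/\varepsilon)$. Take $\varepsilon=1/4$ at the output gate and threshold at $1/2$. ∎
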